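# Differentially private Gaussian density estimation: minimax log-loss for arbitrary predictors and unbounded covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a $d$-dimensional Gaussian can be learned in Kullback–Leibler divergence from $n$ samples under $(\epsilon,\delta)$-differential privacy. The learner may output any density and knows no bound on the covariance. For $\delta\le\epsilon/d$ and $n=\tilde\Omega(d/\epsilon)$, we show that the minimax error is, up to logarithmic factors,
$$\frac{d^2}{n}+\min\Big\{\frac{d^4}{n^2\epsilon^2},\ \frac{d^{5/2}}{n\epsilon}\Big\}.$$
Earlier results determine this rate only for $n\gtrsim d^2/\epsilon$. Our lower bound has no logarithmic loss. It holds even if the learner outputs $e^{cd^2}$ densities and is charged only for the best one. The proof rests on a van Trees-type inequality on the positive definite cone in which the estimate may be selected with knowledge of the true covariance. An efficient algorithm that outputs a single Gaussian attains the rate.

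## 1 Introduction

Fitting a Gaussian and scoring it by its likelihood on new data is a classical statistical task (James and Stein, 1961; Aitchison, 1975). The excess log-loss of the fit is its Kullback–Leibler (KL) divergence from the truth. This quantity governs probabilistic forecasting and data compression, and without privacy its optimal order is $d^2/n$. When the samples describe individuals, one would like the published model to be differentially private (Dwork et al., 2006). We determine what this costs.

**Don't the known bounds already answer this?** Private learning of Gaussians is well understood in total variation distance, where about $d^2/\epsilon$ samples are needed for a nontrivial guarantee. With fewer samples, total variation saturates, while log-loss still separates good models from bad ones. Two obstacles arise in this range.

First, lower bounds for covariance estimation do not transfer to density estimation. A uniform mixture of $e^\Delta$ Gaussians is within KL divergence $\Delta$ of each component, so a good density need not identify a covariance. The difference can be large. Take $\mathcal N(0,\sigma^2I)$ with $1\le\sigma^2\le K$, large $K$, and no data. Every single Gaussian has worst-case error of order at least $d\log K$, whereas a scale mixture achieves $O(\log d+\log\log K)$.

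Second, with fewer than $d^{3/2}/\epsilon$ samples the covariance cannot be privately approximated within a constant factor close to one. The usual algorithms, which begin by whitening the data, then give no guarantee.

We make three contributions.

1. We prove a lower bound against all private density estimators, including those that output exponentially long lists.
2. We show that an efficient algorithm with Gaussian output matches it up to logarithmic factors, with no bound on the parameters.
3. We obtain the price of privacy in log-loss. It multiplies the optimal error by $1+\min\{d^2/(n\epsilon^2),\sqrt d/\epsilon\}$, up to logarithmic factors.

**Outline.** Section 2 defines the problem and Section 3 reviews earlier results. Section 4 states the theorems and the algorithm. The proofs are in Appendices A and B, and the standard facts they use are in Appendix C.

## 2 Notations and setup

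The data are $X=(x_1,\dots,x_n)$, drawn i.i.d. from $\mathcal N(0,\Sigma)$ on $\mathbb R^d$, with $d\ge2$. Appendix B.5 treats an unknown mean. Let $\mathcal P$ be the cone of positive definite matrices. Put $\mathcal P_K=\{\Sigma:I\preceq\Sigma\preceq KI\}$ for $1<K<\infty$, and $\mathcal P_\infty=\mathcal P$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|$ for the operator norm. The symbols $\vee,\wedge$ mean maximum and minimum, and $\lesssim$ hides an absolute constant. Throughout, $0<\epsilon\le1$. Define
$$\rho=\Big(\sqrt{\frac dn}\vee\frac{d^{3/2}}{n\epsilon}\Big)\wedge\log K,\qquad \ell=\Big\lceil\log\frac{1000nd}{\delta}\Big\rceil .$$

**Metric of success.** An estimator outputs a probability density $q$ on $\mathbb R^d$. Its error is $\mathrm{KL}(\Sigma\|q):=\mathrm{KL}(\mathcal N(0,\Sigma)\,\|\,q)$. The minimax error $\mathcal R_K$ is the infimum of all $\Delta$ for which some private estimator has error at most $\Delta$ with probability at least $2/3$, for every $\Sigma\in\mathcal P_K$.

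**Differential privacy.**

**Definition 1.** Laws $P,Q$ are $(\epsilon,\delta)$-indistinguishable if $P(F)\le e^\epsilon Q(F)+\delta$ and $Q(F)\le e^\epsilon P(F)+\delta$ for all events $F$. An algorithm is $(\epsilon,\delta)$-DP if its output laws are $(\epsilon,\delta)$-indistinguishable on any two data sets that differ in one record.

## 3 A survey of prior work

### 3.1 Information-theoretic lower bounds

**Estimating the covariance.** Fingerprinting arguments (Bun et al., 2014) show that Frobenius error $\alpha$ requires $n\gtrsim d^2/(\alpha\epsilon)$. Kamath, Mouzakis and Singhal (2022) proved this for $\alpha=O(1)$. Narayanan (2023), up to logarithms, and Portella and Harvey (2025) extended it to $\alpha\le c\sqrt d$. These results use well-conditioned covariances. For estimators with Gaussian output, they correspond to a KL error of $d\wedge d^4/(n\epsilon)^2$.

**Estimating the density.** An estimate that is accurate in total variation can be rounded to a Gaussian. Together with Pinsker's inequality, this gives a lower bound of $1\wedge d^4/(n\epsilon)^2$ for arbitrary densities. This route cannot give more than a constant.

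### 3.2 Existing algorithms and our contribution

Kamath et al. (2019) introduced private recursive preconditioning for bounded $K$. Aden-Ali et al. (2021), Ashtiani and Liaw (2022) and Hopkins et al. (2023), among others, learn unbounded Gaussians from about $d^2/\epsilon$ samples. Brown et al. (2023) obtain spectral accuracy without bounds from about $d^{3/2}/\epsilon$ samples. Table 1 compares the consequences for log-loss.

| Range of $n\epsilon$ | Earlier lower bound, Gaussian output | Earlier lower bound, any density | Earlier upper bound | This paper, any density |
|---|---|---|---|---|
| above $d^2$ | $d^4/(n\epsilon)^2$ | $d^4/(n\epsilon)^2$ | $d^4/(n\epsilon)^2$ | $d^4/(n\epsilon)^2$ |
| $d^{3/2}$ to $d^2$ | $d^4/(n\epsilon)^2$ | $1$ | $d^4/(n\epsilon)^2$ | $d^4/(n\epsilon)^2$ |
| $d$ to $d^{3/2}$ | $d$ | $1$ | none | $d^{5/2}/(n\epsilon)$ |

*Table 1: The best published bounds known to us for $K=\infty$, and our matching bounds. Logarithms and the additive term $d^2/n$ are omitted.*

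### 3.3 Other related work

Privately producing one *sample* from an unbounded Gaussian takes a number of records nearly linear in $d$ (Iverson et al., 2025). Our result shows that a published *density* still loses about $d^{3/2}$ nats at that sample size.

Our lower bound builds on the score attack of Cai et al. (2023), which Portella and Harvey (2025) combined with integration by parts on $\mathcal P$. The link between predictive risk and the information in fresh samples is classical (Yang and Barron, 1999), as are entropic forms of the van Trees inequality (see Aras et al., 2019). The weight $e^{-\Phi/2}$ used below is the exponential decay rate of Harish-Chandra's basic spherical function (see Helgason, 1984). Our use of it is an instance of the supersolution method for Hardy inequalities; see Berchio et al. (2017) for hyperbolic space.

Our algorithm uses propose-test-release (Dwork and Lei, 2009), leverage-based pruning with a low-sensitivity score (Brown et al., 2023), and the Gaussian sampling mechanism (Alabi et al., 2023). It releases scales with multiplicative noise and calibrates the noise on regression coefficients to the released scales, a technique of Wang (2018).

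## 4 Main results: minimax private density estimation

**Theorem 2.** There is an absolute constant $c>0$ with the following property. For each $d\ge2$ and $1<K<\infty$ there is a prior on $\mathcal P_K$ such that the following holds whenever $\rho\le d$ and $\delta\le\epsilon/(\sqrt d\,(1\vee\rho))$. If an $(\epsilon,\delta)$-DP algorithm outputs a list $\mathcal L$ of at most $\exp(cd^2(1+\rho))$ densities, then
$$\min_{q\in\mathcal L}\mathrm{KL}(\Sigma\|q)>c\,d\,(\rho\wedge\rho^2)$$
with probability greater than $1/2$ over the prior, the data and the algorithm.

The proof first turns densities into matrices. If $q$ is within $\Delta$ of the truth, then the sample covariance of $m$ draws from $q$ is close to $\Sigma$ with probability at least about $e^{-m\Delta}$. We pick out such a rare matrix by exponential tilting towards $\Sigma$, and run a score attack on it.

Two terms threaten this attack. The tilting depends on $\Sigma$, so it carries Fisher information of its own. Also, every smooth prior on $\mathcal P$ has Fisher information of order at least $d^3$. Both can far exceed the information $n^2\epsilon^2$ in the private output. With a suitable distance $\Phi$ and tilt $e^{-\Phi/2}$, both cancel against the volume growth of the cone (Lemma 8).

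For the upper bound, split the coordinates into $b$ consecutive nonempty blocks of size at most $p=\lceil d/b\rceil$. Each $A\in\mathcal P$ has a unique *block factorization* $A=UDU^T$. Here $D$ is block diagonal, and $U$ is block lower triangular with identity diagonal blocks.

For $T\subseteq[n]$, factor $A_T=\sum_{i\in T}x_ix_i^T$ in this way and put $z_i=D^{-1/2}U^{-1}x_i$. The *leverage* of $i$ in $T$ is $|z_i|^2=x_i^TA_T^{-1}x_i$. The *block leverage* of $T$ is
$$\beta(T)=\max_{i\in T}\max_{a\le b}|z_{i,a}|^2,$$
where $z_{i,a}$ is the $a$-th block of $z_i$. Set $\beta(T)=\infty$ if $A_T$ is singular.

> **Algorithm 1: Block Cholesky release**
>
> **Input:** $x_1,\dots,x_n$ and integers $b,\ell$. Set $k=12\ell$, $\beta_0=(4p+6\ell)/n$, $\Lambda=4b\beta_0$, $N=1500(p+\ell)$ and $h=d+\ell$.
>
> 1. Let $T_0=[n]$. For $t<k$, obtain $T_{t+1}$ by deleting one index from $T_t$. If $A_{T_t}$ is singular, delete any index. Otherwise delete an index of leverage above $\Lambda$ if there is one, and an index attaining $\beta(T_t)$ if not. Break ties by the smallest index.
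> 2. Let $\mathrm{sc}(X)=k\wedge\min_{0\le t\le k}\{t+k\log^+(\beta(T_t)/\beta_0)\}$. Output FAIL if $\mathrm{sc}(X)=k$ or $\mathrm{sc}(X)+\mathrm{Lap}(6)>k/2$. Otherwise let $A=A_{T_t}$ for the first minimizing $t$.
> 3. Factor $A=UDU^T$. For each block $a$, let $\tilde D_a$ be the empirical second moment of $N$ fresh draws from $\mathcal N(0,D_a)$.
> 4. Draw a strictly block lower triangular matrix $G$ with i.i.d. $\mathcal N(0,1)$ entries. Let $\Gamma$ be block diagonal with blocks $h^{6a}I$. Set $W=U\tilde D^{1/2}\,\Gamma(I+G)\Gamma^{-1}$.
>
> **Output:** $\hat\Sigma=WW^T/n$.

The estimator runs Algorithm 1 on a subsample, with $b$ about $d^{3/2}/(n\epsilon)$. It then inflates $\hat\Sigma$ or, when $n$ is large, refines it with the Gaussian mechanism. Appendix B.4 gives the details.

**Theorem 3.** There is an absolute constant $C$ such that, for $0<\delta<1$ and $n\ge C\ell^3d/\epsilon$, the estimator has these properties.

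(i) It is $(\epsilon,\delta)$-DP and uses polynomially many matrix operations.

(ii) For every $\Sigma\in\mathcal P$, with probability at least $0.9$ it outputs a centered Gaussian $q$ with
$$\mathrm{KL}(\Sigma\|q)\lesssim\frac{d^2}{n}+\ell^4\Big(\frac{d^4}{n^2\epsilon^2}\wedge\frac{d^{5/2}}{n\epsilon}\Big).$$

**Corollary 4.** If $0<\delta\le\epsilon/d$ and $n\ge C\ell^3d/\epsilon$, then for every $1<K\le\infty$,
$$d\,(\rho\wedge\rho^2)\lesssim\mathcal R_K\lesssim\ell^4d\,(\rho\wedge\rho^2).$$

*Proof.* Here $\rho\le\sqrt d$, so Theorem 2 applies. For $K=\infty$, apply it to the subclass $\mathcal P_{e^\rho}$. For the upper bound, use either Theorem 3 or the fixed output $\mathcal N(0,KI)$. The latter has error at most $\frac d2(\log K\wedge\log^2K)$ on $\mathcal P_K$. ∎

**Remarks.** Mixtures, Bayesian predictive densities and other non-Gaussian models can improve on a single Gaussian by at most logarithmic factors in the worst case. Because Theorem 2 allows lists, it also covers any post-processing of the private output that uses $cd^2(1+\rho)$ bits of non-private advice about $\Sigma$.

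The prior does not depend on $n$, so the bound can be summed over time. Take $K=e$ and $\delta\le\epsilon/\sqrt d$. Then $\rho=1$ for all $n\le d^{3/2}/\epsilon$. Hence any sequential forecaster whose sequence of densities is $(\epsilon,\delta)$-DP has worst-case expected log-loss regret $\Omega(d^{5/2}/\epsilon)$ once the horizon exceeds $d^{3/2}/\epsilon$.

## 5 Conclusion

We determined the minimax log-loss of private Gaussian density estimation, over all densities, up to logarithmic factors. The privacy term decays as $1/n$ until $n\approx d^{3/2}/\epsilon$, and as $1/n^2$ afterwards. We have not resolved the factor $\ell^4$, nor the unbounded case with $n<C\ell^3d/\epsilon$.

## References

- I. Aden-Ali, H. Ashtiani, G. Kamath (2021). On the sample complexity of privately learning unbounded high-dimensional Gaussians. *ALT*.
- J. Aitchison (1975). Goodness of prediction fit. *Biometrika*.
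- D. Alabi, P. Kothari, P. Tankala, P. Venkat, F. Zhang (2023). Privately estimating a Gaussian: efficient, robust and optimal. *STOC*.
- E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*.
- H. Ashtiani, C. Liaw (2022). Private and polynomial time algorithms for learning Gaussians and beyond. *COLT*.
- B. Balle, G. Barthe, M. Gaboardi (2018). Privacy amplification by subsampling: tight analyses via couplings and divergences. *NeurIPS*.
- E. Berchio, D. Ganguly, G. Grillo (2017). Sharp Poincaré–Hardy and Poincaré–Rellich inequalities on the hyperbolic space. *J. Funct. Anal.*
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*.
- G. Brown, S. Hopkins, A. Smith (2023). Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. *COLT*.
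- M. Bun, J. Ullman, S. Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- T. Cai, Y. Wang, L. Zhang (2023). Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.
- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- C. Dwork, J. Lei (2009). Differential privacy and robust statistics. *STOC*.
- C. Dwork, F. McSherry, K. Nissim, A. Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- C. Dwork, A. Roth (2014). *The Algorithmic Foundations of Differential Privacy*.
- S. Helgason (1984). *Groups and Geometric Analysis*.
- S. Hopkins, G. Kamath, M. Majid, S. Narayanan (2023). Robustness implies privacy in statistical estimation. *STOC*.
- V. Iverson, G. Kamath, A. Mouzakis (2025). Optimal differentially private sampling of unbounded Gaussians. *COLT*.
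- W. James, C. Stein (1961). Estimation with quadratic loss. *Fourth Berkeley Symposium*.
- P. Kairouz, S. Oh, P. Viswanath (2015). The composition theorem for differential privacy. *ICML*.
- G. Kamath, J. Li, V. Singhal, J. Ullman (2019). Privately learning high-dimensional distributions. *COLT*.
- G. Kamath, A. Mouzakis, V. Singhal (2022). New lower bounds for private estimation and a generalized fingerprinting lemma. *NeurIPS*.
- R. Muirhead (1982). *Aspects of Multivariate Statistical Theory*.
- S. Narayanan (2023). Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289.
- V. Portella, N. Harvey (2025). Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. *COLT*; arXiv:2404.17714.
- Y.-X. Wang (2018). Revisiting differentially private linear regression: optimal and adaptive prediction & estimation in unbounded domain. *UAI*.
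- Y. Yang, A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*

## A Proof of the lower bound

### A.1 Calculus on the cone

We use the invariant measure $\mathrm{vol}(d\Sigma)=(\det\Sigma)^{-(d+1)/2}d\Sigma$. The gradient $\nabla F(\Sigma)$ is the symmetric matrix such that, for all symmetric $A$,
$$\langle\nabla F(\Sigma),A\rangle=\tfrac{d}{dt}F\big(\Sigma^{1/2}(I+tA)\Sigma^{1/2}\big)\big|_{t=0}.$$
For $\Sigma,M\in\mathcal P$, let $\lambda_1\ge\dots\ge\lambda_d$ be the logarithms of the eigenvalues of $M^{-1}\Sigma$. For fixed $M$, they are distinct for almost every $\Sigma$. Put $r_i=(d+1-2i)/2$, so that
$$\sum_ir_i=0,\qquad |r|^2=\tfrac12\sum_{i<j}(j-i)=\frac{d^3-d}{12}.$$
Define the nonnegative quantities
$$\Phi(\Sigma;M)=\langle r,\lambda\rangle=\tfrac12\sum_{i<j}(\lambda_i-\lambda_j),\qquad \Psi(\Sigma;M)=\sum_{i<j}\frac{j-i}{e^{\lambda_i-\lambda_j}-1}.$$
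If $e^{-t}\Sigma\preceq\Sigma'\preceq e^t\Sigma$, then replacing $\Sigma$ by $\Sigma'$ moves each $\lambda_i$ by at most $t$. So $\Phi$ is locally Lipschitz in $\Sigma$, uniformly in $M$.

Write $\Sigma^{1/2}M^{-1}\Sigma^{1/2}=\sum_ie^{\lambda_i}v_iv_i^T$ with orthonormal $v_i$. When the eigenvalues are distinct, first-order perturbation gives $\nabla\lambda_i=v_iv_i^T$. Therefore
$$H:=\nabla\Phi=\sum_ir_iv_iv_i^T,\qquad |H|=|r|,\quad \operatorname{tr}H=0,\quad\|H\|\le d/2.\tag{1}$$

**Lemma 5.** Fix $M$. For every Lipschitz function $F$ with compact support in $\mathcal P$,
$$\int F\,(|r|^2+\Psi)\,d\mathrm{vol}=-\int\langle\nabla F,H\rangle\,d\mathrm{vol}.$$

*Proof.* Use the polar coordinates $\Sigma=M^{1/2}Oe^{\operatorname{diag}\lambda}O^TM^{1/2}$ of Lemma 14. Their Jacobian is proportional to $w(\lambda)=\prod_{i<j}\sinh\frac{\lambda_i-\lambda_j}2$.

The matrix $V=\Sigma^{-1/2}M^{1/2}Oe^{\operatorname{diag}\lambda/2}$ is orthogonal and has columns $v_i$, up to signs. Replacing $\lambda$ by $\lambda+tr$ thus replaces $\Sigma$ by $\Sigma^{1/2}e^{tH}\Sigma^{1/2}$. So the directional derivative $\partial_rF$ equals $\langle\nabla F,H\rangle$ almost everywhere. Also,
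$$\partial_r\log w=\sum_{i<j}\frac{j-i}2\coth\frac{\lambda_i-\lambda_j}2=|r|^2+\Psi.$$
Each line parallel to $r$ meets the chamber $\{\lambda_1>\dots>\lambda_d\}$ in a half-line. At its endpoint $w=0$, and far along it $F=0$. Integrate by parts on each half-line and apply Fubini's theorem. ∎

**Lemma 6.** Let $c_1=2^{-18}$ and $0<\alpha\le d/128$. If $\Phi\le\alpha d^2$, then $\Psi\ge c_1d^3/(\alpha(1+\alpha))$.

*Proof.* Let $i_0=\lceil d/4\rceil$. Keeping only the pairs with $i\le i_0$ and $j\ge d+1-i_0$ in $\Phi$ gives $\lambda_{i_0}-\lambda_{d+1-i_0}\le32\alpha$. The range $i_0,\dots,d+1-i_0$ contains $d'\ge2\vee(d/2)$ indices.

Fix a positive integer $k\le(d'/2)\wedge(d/(128\alpha))$. The range contains $d'-k\ge d/4$ pairs $(i,i+k)$. Their gaps $\lambda_i-\lambda_{i+k}$ sum to at most $32k\alpha$, so the average gap is at most $128k\alpha/d\le1$.

The function $1/(e^x-1)$ is convex and decreasing, and is at least $1/(2x)$ on $(0,1]$. These pairs therefore contribute at least $d^2/(1024\alpha)$ to $\Psi$. There are at least $d/(256(1+\alpha))$ admissible values of $k$. ∎

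### A.2 The prior

Let $\sigma=(\log K)/(2d)$. Draw independent $\theta_i\in[0,\sigma]$ with density $(2/\sigma)\sin^2(\pi\theta/\sigma)$, and put $\lambda_i=2(d-i)\sigma+\theta_i$. Draw $O$ from Haar measure on the orthogonal group, and set $\Sigma=Oe^{\operatorname{diag}\lambda}O^T\in\mathcal P_K$.

If $g$ is the density of $\lambda$, then $\Sigma$ has density $f\propto g/w$ with respect to $\mathrm{vol}$. The $\lambda_i$ are separated on the support, so $f$ is $C^1$ with compact support. Let $s=\nabla\log f$.

**Lemma 7.** $\mathbb E|s|^2\le|r|^2+J$, where $J=16\pi^2d^3/\log^2K$.

*Proof.* The eigenvalues of $s$ are $\partial_i\log g-\gamma_i$, where
$$\gamma_i=\partial_i\log w=\tfrac12\sum_{j\ne i}t_{ij},\qquad t_{ij}=\coth\tfrac{\lambda_i-\lambda_j}2.$$
Put $S=\sum_{i<j}(t_{ij}^2-1)\ge0$. For distinct $i,j,k$, the addition formula for $\coth$ gives $t_{ij}t_{ik}+t_{ji}t_{jk}+t_{ki}t_{kj}=1$. Hence
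$$|\gamma|^2=\tfrac14\Big[d(d-1)+2S+2\tbinom d3\Big]=|r|^2+S/2.$$
Moreover $\sum_i\partial_i\gamma_i=-S/2$. Integration by parts then gives $\mathbb E\sum_i\gamma_i\,\partial_i\log g=\mathbb ES/2$. Finally, $\mathbb E(\partial_i\log g)^2=4\pi^2/\sigma^2$. Expanding the square yields $\mathbb E|s|^2=J+|r|^2-\mathbb ES/2$. ∎

### A.3 A van Trees inequality with selection

Draw $\Sigma$ from the prior, draw $X$, and let $o$ be the output of an $(\epsilon,\delta)$-DP algorithm on $X$. Let $\nu_o$ be any probability measure on $\mathcal P$ that depends measurably on $o$. Fix $\tau>0$. Given $(\Sigma,X,o)$, draw $M$ from the tilted law
$$\nu_{o,\Sigma}(dM)=\frac{e^{-\tau\Phi(\Sigma;M)}\,\nu_o(dM)}{u_o(\Sigma)},\qquad u_o(\Sigma)=\int e^{-\tau\Phi(\Sigma;M)}\,\nu_o(dM).\tag{2}$$

**Lemma 8.** With $\mathcal I=nd^2\wedge(2n^2\epsilon^2+2\tau n\delta d^2)$,
$$4\tau\,\mathbb E\,\Psi(\Sigma;M)\le(2\tau-1)^2|r|^2+J+\mathcal I.$$

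*Proof.* **Integration by parts.** Let $\bar H=\mathbb E[H\mid\Sigma,o]$. The function $\log u_o$ is locally Lipschitz. By Fubini's theorem, for almost every $\Sigma$ the eigenvalues of $M^{-1}\Sigma$ are distinct for $\nu_o$-almost every $M$. At such $\Sigma$, dominated convergence gives $\nabla\log u_o=-\tau\bar H$.

Let $p_\Sigma(X)$ be the likelihood. Then $\nabla\log p_\Sigma(X)=\sum_i\xi_i$, where $\xi_i=(z_iz_i^T-I)/2$ and $z_i=\Sigma^{-1/2}x_i$. The joint density of $(\Sigma,X,o,M)$ is
$$F=f(\Sigma)\,p_\Sigma(X)\,e^{-\tau\Phi(\Sigma;M)}/u_o(\Sigma)$$
with respect to the product of $\mathrm{vol}$ and the measure $dX\,\mathbb P(do\mid X)\,\nu_o(dM)$. The latter measure does not depend on $\Sigma$.

Apply Lemma 5 to $F$ for each $(X,o,M)$ and integrate. This is justified because $H$ is bounded and $s,\xi_i$ are integrable. We get
$$|r|^2+\mathbb E\Psi=-\mathbb E\Big\langle H,\ s+\sum_i\xi_i-\tau(H-\bar H)\Big\rangle .$$
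Now use $\mathbb E[H\mid\Sigma,X,o]=\bar H$, $|H|=|r|$ and $\mathbb E[\xi_i\mid\Sigma]=0$. With $B=\bar H+s/(2\tau)$ and $v^2=\mathbb E|B|^2$, completing the square gives
$$\mathbb E\Psi=(\tau-1)|r|^2+\frac{\mathbb E|s|^2}{4\tau}-\tau v^2-\sum_i\mathbb E\langle B,\xi_i\rangle.\tag{3}$$

**The data term.** We have $\mathbb E|\sum_i\xi_i|^2=nd(d+1)/4$. By Cauchy–Schwarz, the last term of (3) is at most $v\sqrt{nd^2}$.

Privacy gives a second bound. Let $o'$ be the output when $x_i$ is replaced by an independent copy $x_i'$. Condition on $(\Sigma,X,x_i')$ and apply Lemma 16(a) to $\varphi(o)=-\langle B(\Sigma,o),\xi_i\rangle$. By (1), $|\langle\bar H,\xi_i\rangle|\le d|z_i|^2/4$, and $s$ does not depend on $o$. So $\sup\varphi-\inf\varphi\le d|z_i|^2/2$. Taking expectations,
$$\mathbb E\varphi(o)\le\mathbb E\varphi(o')+(e^\epsilon-1)\,\mathbb E|\varphi(o')|+\delta d^2/2.$$
The pair $(\Sigma,o')$ has the law of $(\Sigma,o)$ and is independent of $z_i$. Since $\operatorname{Var}(z^TAz)=2|A|^2$ for standard Gaussian $z$ and symmetric $A$, we get $\mathbb E\varphi(o')=0$ and $\mathbb E\varphi(o')^2=v^2/2$. Using $e^\epsilon-1\le2\epsilon$, the last term of (3) is at most $\sqrt2\,n\epsilon v+n\delta d^2/2$.

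**Conclusion.** Insert either bound into (3), and use $av-\tau v^2\le a^2/(4\tau)$. Multiply by $4\tau$ and apply Lemma 7. The coefficient of $|r|^2$ becomes $4\tau(\tau-1)+1=(2\tau-1)^2$. ∎

### A.4 From densities to matrices

Fix an integer $m\ge4d$. For a density $q$, let $\nu^q$ be the law of $\sum_{j\le m}y_jy_j^T$ with $y_j$ i.i.d. from $q$. This matrix is almost surely positive definite. If the output $o$ is a list $\mathcal L$, let $\nu_o$ be the uniform mixture of the $\nu^q$ over $q\in\mathcal L$.

**Lemma 9.** If $\mathcal L$ has at most $e^L$ members and one of them has $\mathrm{KL}(\Sigma\|q)\le\Delta$, then
$$\mathbb E[\Phi\mid\Sigma,o]\le\frac{d^2}2\sqrt{\frac dm}+\frac{m\Delta+L}\tau.$$

*Proof.* Let $\nu^*=\nu^{\mathcal N(0,\Sigma)}$. Since $\nu_o\ge e^{-L}\nu^q$, data processing gives $\mathrm{KL}(\nu^*\|\nu_o)\le m\Delta+L$. By the Gibbs variational principle, the law (2) minimizes $\tau\int\Phi\,d\nu+\mathrm{KL}(\nu\|\nu_o)$ over probability measures $\nu$. Hence
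$$\tau\,\mathbb E[\Phi\mid\Sigma,o]\le\tau\int\Phi\,d\nu^*+m\Delta+L.$$
Rescaling $M$ does not change $\Phi$, so take $M$ to be the sample covariance of $m$ draws from $\mathcal N(0,\Sigma)$. The inequality $t^2\le e^t+e^{-t}-2$ and Lemma 15(c) give
$$\mathbb E|\lambda|^2\le\frac{md}{m-d-1}+d-2d=\frac{d(d+1)}{m-d-1}\le\frac{3d^2}m.$$
Thus $\int\Phi\,d\nu^*\le|r|\sqrt{3d^2/m}\le\frac12d^2\sqrt{d/m}$. ∎

### A.5 Proof of Theorem 2

Choose
$$\alpha=\frac{c_1\rho}{22},\qquad\tau=\frac12+\frac{c_1}\alpha,\qquad m=\lceil4d(1\vee\alpha^{-2})\rceil,$$
$$\Delta=\frac{c_1}{40}\,d\,(\alpha\wedge\alpha^2),\qquad L=\frac{c_1}8d^2(1+\alpha).$$
Then $\alpha\le d/128$ and $\tau\alpha\ge c_1(1+\alpha)$. Also $\sqrt{d/m}\le\alpha/2$, and both $m\Delta$ and $L$ are at most $\tau\alpha d^2/8$.

Suppose that the lists have size at most $e^L$ and that $\min_{q\in\mathcal L}\mathrm{KL}(\Sigma\|q)\le\Delta$ with probability at least $1/2$. On this event, Lemma 9 gives $\mathbb E[\Phi\mid\Sigma,o]\le\alpha d^2/2$. By Markov's inequality, $\mathbb P(\Phi\le\alpha d^2)\ge1/4$. Lemma 6 and $\Psi\ge0$ now give
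$$4\tau\,\mathbb E\Psi\ \ge\ Q:=\frac{\tau c_1d^3}{\alpha(1+\alpha)}\ \ge\ \frac{c_1^2d^3}{\alpha^2}=\frac{484\,d^3}{\rho^2}.\tag{4}$$

Next we bound the right side of Lemma 8. If $\rho\le\sqrt{d/n}$, then $nd^2\le d^3/\rho^2$. Otherwise $n\epsilon\le d^{3/2}/\rho$, and the assumption on $\delta$ gives $n\delta\le d/(\rho(1\vee\rho))$. In both cases,
$$\mathcal I\le\frac{2d^3}{\rho^2}+\frac{2\tau d^3}{\rho(1\vee\rho)}.$$
Using $\rho\le\log K$ and $1+\alpha\le2(1\vee\rho)$, we have
$$(2\tau-1)^2|r|^2\le\frac{c_1^2d^3}{3\alpha^2}\le\frac Q3,\qquad J+\frac{2d^3}{\rho^2}<\frac{160\,d^3}{\rho^2}<\frac Q3,\qquad\frac{2\tau d^3}{\rho(1\vee\rho)}\le\frac Q3.$$
So Lemma 8 gives $4\tau\,\mathbb E\Psi<Q$, which contradicts (4). Since $\Delta\gtrsim d(\rho\wedge\rho^2)$ and $L\gtrsim d^2(1+\rho)$, the theorem follows. ∎

## B Proof of the upper bound

**Proposition 10.** There is an absolute constant $C_1$ with the following property. Let $1\le b\le d$, let $\ell\ge\log(1000nd/\delta)$ be any integer, and suppose $n\ge C_1(\ell^{3/2}d^{3/2}/b+\ell^3d)$. Then Algorithm 1 is $(1,\delta)$-DP. On Gaussian data, with probability at least $0.99$,
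$$\Sigma/\kappa\preceq\hat\Sigma\preceq\kappa\Sigma,\qquad\kappa=2h^{14(b-1)}.$$

We keep these assumptions through Section B.3. Since $bp\le2d$, a large enough $C_1$ ensures
$$\eta:=k\Lambda\le\frac1{8k}\le\frac1{16},\qquad 64k\beta_0\sqrt{bN\ell}\le1,\qquad n\ge1500(d+\ell).\tag{5}$$

### B.1 Stability of pruning

**Lemma 11.** Suppose $A_T\succ0$ and every leverage in $T$ is at most $\Lambda$. Let $S$ be obtained from $T$ by deleting at most $k$ indices.

(a) $(1-\eta)A_T\preceq A_S\preceq A_T$.

(b) The matrices $R_a=D_a(T)^{-1/2}D_a(S)D_a(T)^{-1/2}$ satisfy $(1-\eta)I\preceq R_a\preceq I$ and $\operatorname{tr}(I-R_a)\le k\beta(T)/(1-\eta)$.

(c) $\beta(S)\le e^{4\eta}\beta(T)$. If an index of $S$ attains $\beta(T)$, then also $\beta(T)\le e^{4\eta}\beta(S)$.

*Proof.* Apply the map $D(T)^{-1/2}U(T)^{-1}$ to all points. It is block lower triangular, so it preserves the block leverages of every set. Afterwards $A_T=I$, $D_a(S)=R_a$ and $A_S=I-YY^T$, where the columns of $Y$ are the deleted points. We have $|Y|^2\le\eta$, which proves (a).

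Let $Y_a$ and $Y_<$ be the rows of $Y$ in block $a$ and in the earlier blocks. Then $|Y_a|^2\le k\beta(T)$. The matrix $R_a$ is a Schur complement:
$$R_a=I-Y_a(I-Y_<^TY_<)^{-1}Y_a^T.$$
This gives the trace bound in (b). The other bounds follow from (a), because Schur complements are monotone.

For a point $z$ of $T$, the $a$-th block of its whitening with respect to $S$ is
$$R_a^{-1/2}\big(z_a+Y_aY_<^T(I-Y_<Y_<^T)^{-1}z_<\big).$$
The second summand has norm at most $\sqrt{k\beta(T)}\sqrt\eta\sqrt\Lambda/(1-\eta)=\sqrt{\beta(T)}\,\eta/(1-\eta)$. Hence $\beta(S)\le(1-\eta)^{-3}\beta(T)$. If an index of $S$ attains $\beta(T)$, then $\beta(S)\ge(\frac{1-2\eta}{1-\eta})^2\beta(T)$. For $\eta\le1/16$ these imply (c). ∎

**Lemma 12.** If $X$ and $X'$ differ in one record, then $|\mathrm{sc}(X)-\mathrm{sc}(X')|\le2$.

*Proof.* By symmetry it suffices to show $\mathrm{sc}(X')\le\mathrm{sc}(X)+2$ when $\mathrm{sc}(X)<k$. Let $t<k$ attain the score. Then $\beta(T_t)<e\beta_0$, so all leverages in $T_t$ are at most $\Lambda$.

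Let $i$ be the changed index and $S=T_t\setminus\{i\}$. By Lemma 11, $A_S\succ0$ and $\beta(S)\le e^{4\eta}\beta(T_t)$. All leverages in $S$ are thus at most $be^{1+4\eta}\beta_0\le\Lambda$.

Let $T'_u$ be the last set in the pruning sequence of $X'$ that contains $S$. Counting indices gives $u\le t+1$. We claim $\beta(T'_u)\le e^{4\eta}\beta(S)$. This is clear if $T'_u=S$. Otherwise $u<k$, and the next deleted index $j$ lies in $S$. Adding points only decreases leverage, so $j$ has leverage at most $\Lambda$ in $T'_u$. By the deletion rule, all leverages in $T'_u$ are then at most $\Lambda$, and $j$ attains $\beta(T'_u)$. Lemma 11(c) proves the claim.

Consequently $\mathrm{sc}(X')\le\mathrm{sc}(X)+1+8k\eta\le\mathrm{sc}(X)+2$. ∎

### B.2 Privacy of the release

**Lemma 13.** Let $S,T$ be as in Lemma 11, with $\beta(T)\le e\beta_0$. The outputs of Steps 3–4 on $A_T$ and on $A_S$ are $(1/3,4de^{-\ell})$-indistinguishable.

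*Proof.* Let $A=UDU^T$ and $A'=U'D'U'^T$ be the two matrices, in either order. We bound the log-likelihood ratio of the Gaussian draws together with $W$, when these are generated from $A$.

**Step 3.** Let $\omega_j\ge1/2$ be the eigenvalues of $D'^{-1}D$. By Lemma 11(b), the sum of $|\omega_j-1|$ within each block is at most $4k\beta_0$. So $\zeta^2:=\sum_j(\omega_j-1)^2\le16bk^2\beta_0^2$, and (5) gives $\zeta\sqrt{N\ell}\le1/16$. The log-likelihood ratio of the draws is
$$\tfrac12\sum_{t\le N}\sum_j\big[(\omega_j-1)g_{tj}^2-\log\omega_j\big],$$
with i.i.d. standard Gaussians $g_{tj}$. Its mean is at most $N\zeta^2/2$. By Lemma 15(a), except with probability $e^{-\ell}$ it is at most $N\zeta^2/2+\zeta\sqrt{N\ell}+\zeta\ell<1/6$.

By Lemma 15(a,b), except with probability $(2b+1)e^{-\ell}$ we also have
$$0.9D\preceq\tilde D\preceq1.1D,\qquad|G|\le\sqrt{d^2+3\ell}\le h-1.\tag{6}$$

**Step 4.** Condition on the draws of Step 3. Put $Z=U\tilde D^{1/2}$ and $Z'=U'\tilde D^{1/2}$. Then $Z'^{-1}Z=I+E$ with $E$ strictly block lower triangular. Under (6),
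$$ZZ^T\preceq1.1A,\qquad Z'Z'^T\succeq0.45A'\succeq0.225A.$$
So $\|I+E\|\le3$ and $|E|\le3\sqrt d$.

Let $\hat E=\Gamma^{-1}E\Gamma$. Conjugation shrinks each block below the diagonal by a factor of at least $h^6$, so $|\hat E|\le3h^{-5}$. Moreover,
$$W=Z'\,\Gamma(I+G')\Gamma^{-1},\qquad G'=G+\hat E(I+G).$$
The map $G\mapsto G'$ is an affine bijection of the strictly block lower triangular matrices. Its Jacobian is one, because $G\mapsto\hat EG$ is nilpotent. The conditional log-likelihood ratio of $W$ is therefore $(|G'|^2-|G|^2)/2$. Under (6), $|G'-G|\le3h^{-4}$, so this ratio is at most $3h^{-3}+5h^{-8}<1/6$.

The total is at most $1/3$ except with probability $(2b+2)e^{-\ell}\le4de^{-\ell}$. Apply Lemma 16(b). ∎

### B.3 Proof of Proposition 10

**Privacy.** Let $X,X'$ differ at index $i$. If either score equals $k$, then both are at least $k-2$. Each run then fails except with probability $\frac12e^{-\ell+1/3}\le\delta$.

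Otherwise both scores are below $k$. By Lemma 12, the outcomes of the test in Step 2 are $(1/3,0)$-indistinguishable. Let $T,T'$ be the selected sets and $S=(T\cap T')\setminus\{i\}$. The set $S$ omits at most $k$ indices from each of $T$ and $T'$, and $A_S$ is the same for both data sets. Applying Lemma 13 twice shows that the two releases are $(2/3,10de^{-\ell})$-indistinguishable. Composing with the test gives $(1,\delta)$-DP.

**Accuracy.** Block leverages are invariant under invertible lower triangular maps, so to bound them we may take $\Sigma=I$. Gram–Schmidt applied to the rows of the $d\times n$ data matrix gives a uniformly random orthonormal frame. Hence each $|z_{i,a}|^2$ is distributed as the squared norm of at most $p$ coordinates of a uniform unit vector in $\mathbb R^n$. By Lemma 15(a), it exceeds $\beta_0$ with probability at most $2e^{-\ell}$.

By a union bound, all of the following hold except with probability $10nde^{-\ell}\le0.01$:

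- the score is zero and the test passes, so that $A=A_{[n]}$;
- $0.9\Sigma\preceq A/n\preceq1.1\Sigma$;
- the bounds (6).

Then $0.81\Sigma\preceq U\tilde DU^T/n\preceq1.21\Sigma$. Since $G^b=0$, both $\|I+G\|$ and $\|(I+G)^{-1}\|$ are at most $(1+\|G\|)^{b-1}\le h^{b-1}$. So all singular values of $\Gamma(I+G)\Gamma^{-1}$ lie between $h^{-7(b-1)}$ and $h^{7(b-1)}$. This proves the claim. ∎

### B.4 Proof of Theorem 3

Assume $n$ is even, dropping one record if necessary. Draw $n_0=\lfloor\epsilon n/4\rfloor$ records without replacement from the first half of the data. Run Algorithm 1 on them with
$$b=\lceil2C_1\ell^{3/2}d^{3/2}/n_0\rceil.$$
For large $C$, we have $b\le d$ and Proposition 10 applies. By Lemma 16(c), this stage is $(\epsilon,\delta)$-DP. Whenever a stage fails or returns a matrix outside $\mathcal P$, output $\mathcal N(0,I)$.

Let $x=\ell^{3/2}d^{3/2}/(n\epsilon)$, and let $c_0$ be a small absolute constant.

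**Case $x\ge c_0$.** Output $\mathcal N(0,\kappa\hat\Sigma)$. With probability at least $0.99$, $\Sigma\preceq\kappa\hat\Sigma\preceq\kappa^2\Sigma$. The error is then at most
$$d\log\kappa\lesssim d\ell b\lesssim d\ell\,(x\wedge x^2).$$

**Case $x<c_0$.** Now $b=1$ and $\kappa=2$. Multiply the records of the second half by $\hat\Sigma^{-1/2}$ and clip them to squared norm $10d\ell$. Their empirical second moment has Frobenius sensitivity $O(d\ell/n)$. Add symmetric Gaussian noise of entrywise scale $O(d\ell^{3/2}/(n\epsilon))$, as in Lemma 16(d), to obtain $\tilde\Sigma$. Output $\mathcal N(0,\hat\Sigma^{1/2}\tilde\Sigma\hat\Sigma^{1/2})$. The two stages use disjoint records, so the whole procedure is $(\epsilon,\delta)$-DP.

If the first stage succeeds, then $\Sigma'=\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$ lies between $I/2$ and $2I$. By Lemma 15, with probability at least $0.95$ nothing is clipped and
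$$\|\tilde\Sigma-\Sigma'\|\lesssim\sqrt{d/n}+x.$$
For suitable $C$ and $c_0$, this norm is at most $1/4$. The eigenvalues $\omega_j$ of $\tilde\Sigma^{-1}\Sigma'$ then satisfy $\omega_j\ge1/2$ and $|\omega_j-1|\le4\|\tilde\Sigma-\Sigma'\|$. So the error is
$$\tfrac12\sum_j(\omega_j-1-\log\omega_j)\lesssim d^2/n+dx^2.$$

Both cases give the stated bound. ∎

### B.5 Unknown mean

The lower bound applies unchanged when the mean $\mu$ is unknown. The upper bound loses one more logarithmic factor, by the following reduction.

Pair up the records. For a pair $(x,x')$, draw $t\sim\mathcal N(0,\sigma^2)$ with $\sigma^2=1/\log(100n)$. If $t^2\le2$, form the record $(t,y)\in\mathbb R^{d+1}$ with
$$y=a_+x+a_-x',\qquad a_\pm=\tfrac12\big(t\pm\sqrt{2-t^2}\big).$$
Otherwise form the zero record. Each original record affects one new record, so privacy is preserved.

Since $a_++a_-=t$ and $a_+^2+a_-^2=1$, we have $y\mid t\sim\mathcal N(t\mu,\Sigma)$. The new data set is therefore within total variation $0.01$ of an i.i.d. sample from a centered Gaussian. Apply Theorem 3 to it. The output has conditional laws $y\mid t\sim\mathcal N(t\hat\mu,\hat\Sigma)$ for some $\hat\mu,\hat\Sigma$. By the chain rule, its error is at least $\sigma^2\,\mathrm{KL}(\mathcal N(\mu,\Sigma)\|\mathcal N(\hat\mu,\hat\Sigma))$. So, with probability at least $0.89$, $\mathcal N(\hat\mu,\hat\Sigma)$ meets the bound of Theorem 3 up to a factor $O(\log n)$.

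## C Utility lemmas

**Lemma 14** (Polar coordinates; Muirhead, 1982, Theorem 3.2.17, in logarithmic eigenvalues)**.** The measure $\mathrm{vol}$ is invariant under $\Sigma\mapsto A\Sigma A^T$ for invertible $A$. For each $M\in\mathcal P$, it is a constant multiple of the image of $w(\lambda)\,d\lambda\,dO$ under $(\lambda,O)\mapsto M^{1/2}Oe^{\operatorname{diag}\lambda}O^TM^{1/2}$. Here $\lambda_1>\dots>\lambda_d$, $dO$ is Haar measure, and $w(\lambda)=\prod_{i<j}\sinh\frac{\lambda_i-\lambda_j}2$.

**Lemma 15** (Gaussian facts; Boucheron et al., 2013; Davidson and Szarek, 2001; Muirhead, 1982)**.**

(a) For real $a_j$ and i.i.d. standard Gaussians $g_j$, with probability at least $1-e^{-t}$,
$$\sum_ja_j(g_j^2-1)\le2|a|\sqrt t+2t\max_j|a_j|.$$
In particular, $\mathbb P(\chi^2_p>2p+3t)\le e^{-t}$. Also $\mathbb P(\chi_n^2<n/2)\le e^{-n/16}$.

(b) For $N\ge p$, the singular values of an $N\times p$ standard Gaussian matrix are within $\sqrt p+\sqrt{2t}$ of $\sqrt N$ with probability at least $1-2e^{-t}$. A symmetric $d\times d$ matrix with independent standard Gaussian entries on and above the diagonal has operator norm $O(\sqrt d)$ with probability at least $0.99$.

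(c) If $y_1,\dots,y_m$ are i.i.d. $\mathcal N(0,I_d)$ and $m>d+1$, then $\mathbb E(\sum_jy_jy_j^T)^{-1}=I/(m-d-1)$.

**Lemma 16** (Privacy facts)**.**

(a) (Kairouz et al., 2015.) If $P,Q$ are $(\epsilon,\delta)$-indistinguishable, then $P=(1-\delta)P'+\delta P''$ and $Q=(1-\delta)Q'+\delta Q''$ for probability measures such that $P',Q'$ are $(\epsilon,0)$-indistinguishable. Consequently, for bounded $\varphi$,
$$\mathbb E_P\varphi-\mathbb E_Q\varphi\le(e^\epsilon-1)\,\mathbb E_Q|\varphi|+\delta(\sup\varphi-\inf\varphi).$$

(b) If $\log(dP/dQ)\le\epsilon$ with $P$-probability at least $1-\delta$, then $P(F)\le e^\epsilon Q(F)+\delta$ for all events $F$.

(c) (Balle et al., 2018.) Running a $(1,\delta)$-DP algorithm on a uniformly random subset containing a fraction $\theta$ of the records is $(\log(1+\theta(e-1)),\theta\delta)$-DP.

(d) (Dwork and Roth, 2014.) For a statistic of Euclidean sensitivity $S$, adding i.i.d. Gaussian noise whose standard deviation is a large enough absolute multiple of $S\sqrt{\log(2/\delta)}/\epsilon$ is $(\epsilon,\delta)$-DP.
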